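\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{mainthm}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RAV}{\mathrm{RAV}}
\newcommand{\CAV}{\mathrm{CAV}}
\newcommand{\PG}{\mathrm{PG}}
\newcommand{\MIX}{\mathrm{MIX}}
\newcommand{\SC}{\operatorname{SC}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\title{\textbf{Capping the Volume: A Strategyproof $16/3$-Approximation\\ for Three Facilities on the Line}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Three facilities are to be placed on the real line, without payments, for agents who report their own locations and use the nearest facility. Aziz, Mackenzie, and Suzuki (2026) gave a mechanism that is strategyproof in expectation and approximates the optimal social cost within a factor of $8$. Jia (2026) obtained the factor $6$ with the Product-Gap mechanism, for which that factor is tight.

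We lower the factor to $16/3$. The new ingredient is the \emph{Capped Anchor Volume} mechanism. It opens a facility at a uniformly random report and draws the other two with a weight that doubles their relative separation and caps it at one. We prove that this mechanism is strategyproof in expectation. Its own ratio is $6$, but its hard profiles differ from those of Product-Gap. Running it with probability $2/3$ and Product-Gap otherwise gives ratio exactly $16/3$. No other fixed mixture of these two mechanisms does better, and no fixed mixture of the two earlier mechanisms has ratio below $23/4$.
\end{abstract}

\section*{Generative AI disclosure}
This paper, including its mechanism and proofs, was produced by an AI system. The proofs do not rely on computer calculation and have not been formally verified.

\section{Introduction}\label{sec:intro}

A planner who asks people where they live before siting public facilities must expect them to answer in their own interest. If payments are ruled out, honesty has to be secured by the siting rule itself, usually at some loss in total travel distance. Procaccia and Tennenholtz \cite{PT} proposed to measure this loss by an approximation ratio, and the real line has been the basic test case ever since.

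With one facility nothing is lost, because the median is both optimal and strategyproof \cite{Moulin}. With two, deterministic mechanisms lose a factor linear in the number of agents, while the randomized Proportional mechanism of Lu, Sun, Wang, and Zhu loses a factor of $4$ \cite{Lu}.

Constant factors for three facilities were found only in 2026. The Random-Anchor Volume mechanism ($\RAV$) of Aziz, Mackenzie, and Suzuki \cite{AMS} has ratio $8$. It opens a facility at a uniformly random report, the \emph{anchor}, and completes it to a triple with probability proportional to the product of the two consecutive gaps. The Product-Gap mechanism ($\PG$) draws the entire triple with that weight. Jia \cite{Jia} proved that it is strategyproof in expectation and has ratio exactly $6$, which is the best earlier bound known to us. Aziz et al.\ asked whether randomizing between these two mechanisms helps. We show that any such gain is at most $1/4$, and that a change in the anchored weight yields a gain of $2/3$.

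\subsection{Our contribution}

Suppose that two reports lie on the same side of the anchor, at distances $u\le v$. Then $\RAV$ gives them weight $u(v-u)$. Our \emph{Capped Anchor Volume} mechanism ($\CAV$) gives them weight
\[
u\cdot\min\{v,\,2(v-u)\}.
\]
Reports on opposite sides keep the weight $uv$. Let $\MIX$ run $\CAV$ with probability $2/3$ and $\PG$ with probability $1/3$. All our results concern three facilities on the real line and any number of agents.

\begin{mainthm}[Truthfulness]\label{thm:sp}
The mechanisms $\CAV$ and $\MIX$ are strategyproof in expectation.
\end{mainthm}

We prove the statement for $\CAV$. The statement for $\MIX$ also uses Jia's theorem on $\PG$, which is the only result we import.

\begin{mainthm}[Social cost]\label{thm:cost}
For every profile $\mathbf x$,
\[
\E[\SC(\mathbf x,\MIX(\mathbf x))]\le\tfrac{16}{3}\OPT_3(\mathbf x)
\qquad\text{and}\qquad
\E[\SC(\mathbf x,\CAV(\mathbf x))]\le 6\OPT_3(\mathbf x).
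\]
\end{mainthm}

The last theorem shows that both bounds are tight, and that $\RAV$ could not take the place of $\CAV$.

\begin{mainthm}[Limits of mixing]\label{thm:limit}
Fix $q\in[0,1]$, and run $\PG$ with probability $q$.
\begin{enumerate}
\item[(a)] If $\CAV$ is run otherwise, the approximation ratio is at least $\max\{5+q,\,6-2q\}\ge16/3$.
\item[(b)] If $\RAV$ is run otherwise, the approximation ratio is at least $\max\{5+q,\,8-3q\}\ge23/4$.
\end{enumerate}
\end{mainthm}

The main difficulty lies in Theorem~\ref{thm:sp}. The truthfulness proof for $\RAV$ treats each triple of other agents separately, using a Ptolemy-type inequality. That inequality is false for the capped weight. We replace it by an averaged version, obtained from an embedding into Hilbert space, together with a pointwise inequality for reports far from the deviator.

\subsection{Related work}

The closest papers are \cite{AMS,Jia,MP}, and we borrow from each. From Aziz et al.\ \cite{AMS} we take the anchored framework, the reduction to a fixed anchor, and the grouping of outcomes by the omitted agent in the cost analysis. They also define $\PG$, under the name Global $k$-tuple. From Jia \cite{Jia} we take the device of proving an incentive inequality by deleting the report closest to the deviator. These two papers show that their respective mechanisms are manipulable with four or more facilities.

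Mixing an anchored rule with a global one is an idea of Ma and Peng \cite{MP} and, independently, Jia \cite{Jia}, both for two facilities. Ma and Peng obtain $11/3$ on Ptolemaic spaces. They use the same mixing probabilities as we do, and a \emph{dispersion} parameter that enters the two cost bounds with opposite signs. Our parameter in Section~\ref{sec:cost} is an adaptation of theirs, with an extra term for the spacing of the three optimal facilities. Jia's sharper two-facility analysis gives about $3.519$ on the line.

Earlier, Fotakis and Tzamos ruled out bounded ratios for deterministic anonymous mechanisms with three or more facilities \cite{FT14}, and gave a randomized mechanism with ratio at most $n$ for any number of facilities \cite{FT16}. Chan et al.\ \cite{Chan} survey other models.

\paragraph{Road map.}
Sections~\ref{sec:model} and~\ref{sec:mech} give the model and the mechanisms. Sections~\ref{sec:sp}, \ref{sec:cost}, and~\ref{sec:limit} prove Theorems~\ref{thm:sp}, \ref{thm:cost}, and~\ref{thm:limit}, in that order.

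\section{Preliminaries}\label{sec:model}

A profile is a vector $\mathbf x=(x_1,\dots,x_n)\in\R^n$. For a finite nonempty $F\subset\R$, put $d(x,F)=\min_{f\in F}|x-f|$ and $\SC(\mathbf x,F)=\sum_i d(x_i,F)$. The minimum of $\SC(\mathbf x,F)$ over $|F|\le3$ is $\OPT_3(\mathbf x)$.

A mechanism $\mathcal M$ maps each profile to a random nonempty set of at most three points. Its approximation ratio is the least $C$ such that $\E[\SC(\mathbf x,\mathcal M(\mathbf x))]\le C\OPT_3(\mathbf x)$ for all $n$ and $\mathbf x$. It is \emph{strategyproof in expectation} if
\[
\E[d(t,\mathcal M(t,\mathbf x_{-i}))]\le\E[d(t,\mathcal M(r,\mathbf x_{-i}))]
\]
for all agents $i$, locations $t,r$, and reports $\mathbf x_{-i}$ of the others.

When there are fewer than three distinct reports, every mechanism in this paper opens a facility at each report. Otherwise, $\PG$ opens facilities at the reports $z_0\le z_1\le z_2$ of three agents, drawn with probability proportional to $(z_1-z_0)(z_2-z_1)$.

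\begin{theorem}[{Jia \cite[Theorem 5]{Jia}}]\label{thm:jia}
For three facilities on the line, $\PG$ is strategyproof in expectation.
\end{theorem}

\section{The Capped Anchor Volume mechanism}\label{sec:mech}

\paragraph{The capped weight.}
Define the \emph{capped separation} of two points by
\[
\eta(x,y)=\min\Bigl\{1,\ \frac{2|x-y|}{\max\{|x|,|y|\}}\Bigr\},\qquad \eta(0,0)=0.
\]
Their weight relative to an anchor at $p$ is
\[
\Gamma_p(x,y)=|x-p|\,|y-p|\,\eta(x-p,y-p).
\]
This is the weight described in the introduction. It vanishes only when two of $p,x,y$ coincide.

\paragraph{Description of $\CAV$.}
Suppose there are at least three distinct reports.
\begin{enumerate}
\item Draw an agent $a$ uniformly, and put $p=x_a$.
\item Draw a pair $\{i,j\}$ of other agents with probability proportional to $\Gamma_p(x_i,x_j)$.
\item Open facilities at $p$, $x_i$, and $x_j$.
\end{enumerate}

\begin{example}
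Let $\mathbf x=(0,2,3,8)$ and let the anchor be at $0$. The pairs of locations $\{2,3\}$, $\{2,8\}$, and $\{3,8\}$ have weights $4$, $16$, and $24$, so their probabilities are $1/11$, $4/11$, and $6/11$. Under $\RAV$ the weights would be $2$, $12$, and $15$.
\end{example}

The purpose of the factor $2$ is the inequality $\Gamma_0(x,y)\ge|y|\,d(x,\{0,y\})$, which is \eqref{eq:eps} below. The gap product misses this bound by a factor of two when $x=y/2$, so it too often omits a group that lies midway between two others.

\section{Strategyproofness of \texorpdfstring{$\CAV$}{CAV}}\label{sec:sp}

\subsection{Truthfulness for a fixed anchor}

The identity of the anchor does not depend on the reports, so it is enough to prove the incentive inequality for each anchor. A truthful agent located at the anchor's report has cost zero. We may therefore assume that the anchor is another agent. After an affine change of coordinates, the anchor is at $0$ and the deviator's true location is $1$.

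Let $r$ be the misreport. Other reports at $0$ carry no weight and can be discarded. Call the remaining ones $y_1,\dots,y_m$, and put
\[
\nu_i=|y_i|,\quad c(y)=\min\{1,|1-y|\},\quad \delta=c(r),\quad
h_u(y)=|u|\,\eta(u,y),\quad G(y)=h_r(y)-h_1(y).
\]
Define
\begin{align*}
Z&=\sum_{j<l}\nu_j\nu_l\,\eta(y_j,y_l),&
A&=\sum_{j<l}\nu_j\nu_l\,\eta(y_j,y_l)\min\{c(y_j),c(y_l)\},\\
U(u)&=\sum_i\nu_ih_u(y_i),&
B&=\sum_i\nu_ih_r(y_i)\min\{\delta,c(y_i)\}.
\end{align*}
If $Z=0$, a truthful report always receives a facility. Otherwise the expected cost is $A/(Z+U(1))$ under the truth and $(A+B)/(Z+U(r))$ under the misreport. The latter is at least the former whenever
\begin{equation}\label{eq:psi}
\Psi:=BZ-A\bigl(U(r)-U(1)\bigr)\ge0 .
\end{equation}
This is clear for $r=0$, so assume $r\ne0$.

Fix $x\neq0$ and let $\alpha=c(x)$. For $y,z\ne0$ put
\begin{align*}
Q(y)&=h_r(y)\min\{\delta,c(y)\}-\alpha G(y),\\
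M(y,z)&=\eta(x,z)Q(y)+\eta(x,y)Q(z)-G(x)\,\eta(y,z)\bigl(\min\{c(y),c(z)\}-\alpha\bigr).
\end{align*}

\begin{lemma}[Compensation on average]\label{lem:comp}
We have $Q(y)\ge0$ whenever $c(y)\ge\alpha$. Moreover, for any finitely many nonzero points $y_j$ with $c(y_j)\ge\alpha$, and any weights $\nu_j\geq0$,
\[
\sum_{j,l}\nu_j\nu_l\,M(y_j,y_l)\ge0 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sp}, given Lemma~\ref{lem:comp}]
We prove \eqref{eq:psi} by induction on $m$. For $m=0$ we have $\Psi=0$. In general, summing over ordered triples with repetitions allowed,
\[
2\Psi=\sum_{i,j,l}\nu_i\nu_j\nu_l\,\eta(y_j,y_l)
\Bigl[h_r(y_i)\min\{\delta,c(y_i)\}-G(y_i)\min\{c(y_j),c(y_l)\}\Bigr].
\]
Relabel so that $x=y_1$ minimizes $c$. The terms that avoid the index $1$ have nonnegative sum by induction. The other terms sum to
\[
\nu_1\sum_{j,l>1}\nu_j\nu_l\bigl[M(y_j,y_l)+\eta(y_j,y_l)Q(x)\bigr]
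+2\nu_1^2\,Q(x)\sum_{l>1}\nu_l\,\eta(x,y_l),
\]
which is nonnegative by the lemma. Hence $\CAV$ is strategyproof in expectation. So is $\MIX$, by Theorem~\ref{thm:jia} and because its mixing probabilities are fixed.
\end{proof}

\subsection{Properties of the capped separation}

Note that $\eta$ is unchanged when both arguments are multiplied by the same nonzero number. The word ``between'' allows equality unless we say otherwise.

\begin{lemma}[Geometry of $\eta$]\label{lem:geo}\leavevmode
\begin{enumerate}
\item[(i)] The function $\eta$ is a metric on $\R\setminus\{0\}$. If $y$ is between $x$ and $z$, then $\eta(x,y)$ and $\eta(y,z)$ are at most $\eta(x,z)$.
\item[(ii)] For fixed $y$, both $\eta(u,y)$ and $u\,\eta(u,y)$ are concave in $u$ on each subinterval of $(0,\infty)$ whose interior omits $y$.
\item[(iii)] If $x>0$, and $y\le x\le z\le z'$ or $y\ge x\ge z\ge z'$, then $\eta(x,z)\eta(y,z')\le\eta(x,z')\eta(y,z)$.
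\item[(iv)] For nonzero $x$ and $r$, finitely many nonzero points $y_j$, and weights $\nu_j\ge0$,
\[
\eta(x,r)\sum_{j,l}\nu_j\nu_l\,\eta(y_j,y_l)\le
2\Bigl(\sum_j\nu_j\eta(x,y_j)\Bigr)\Bigl(\sum_j\nu_j\eta(r,y_j)\Bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varphi(s)=\min\{1,2(1-e^{-s})\}$. This function is concave and nondecreasing, with $\varphi(0)=0$. If $xy>0$, then $\eta(x,y)=\varphi(|\ln(x/y)|)$. If $xy\le0$ and $x\ne y$, then $\eta(x,y)=1$. Part (i) follows.

For (ii), the two functions are $1$ and $u$ when $y\le0$. When $u\le y$, they are $\min\{1,2-2u/y\}$ and $\min\{u,2u-2u^2/y\}$. When $u\ge y>0$, they are $\min\{1,2-2y/u\}$ and $\min\{u,2u-2y\}$.

For $y\le0$, part (iii) follows from (i). For $y>0$, it says that $\varphi(s)/\varphi(s+a)$ is nondecreasing in $s$ for fixed $a\ge0$, where a nonpositive point corresponds to $s=\infty$. This holds because $\ln\varphi$ is concave.

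For (iv), we first show that $\eta$ is a squared Hilbert distance, that is, it has negative type in the sense of Schoenberg \cite{Sch}. The construction is the standard one from mixtures of tent functions. Let $\pi$ be the measure with density $2e^{-\ell}$ on $(0,\ln2)$ and a unit atom at $\ln 2$. Comparing derivatives gives $\varphi(s)=\int\min\{s,\ell\}\,d\pi(\ell)$, and in particular $\int\ell\,d\pi(\ell)=1$. Let $v_x$ be $1/\sqrt2$ times the indicator of
\[
\bigl\{(\operatorname{sgn}x,\ell,t):\ \ln|x|\le t\le\ln|x|+\ell\bigr\},
\]
viewed in $L^2$ of the product of counting measure, $\pi$, and Lebesgue measure. Then $\|v_x-v_y\|^2=\eta(x,y)$.

We may assume $\sum_j\nu_j=1$. Put $\bar v=\sum_j\nu_jv_{y_j}$, $\tau=\sum_j\nu_j\|v_{y_j}-\bar v\|^2$, $a=\|v_x-\bar v\|$, and $a'=\|v_r-\bar v\|$. The left side of (iv) is at most $2\tau(a+a')^2$. The right side equals $2(a^2+\tau)(a'^2+\tau)$, which is larger by $2(aa'-\tau)^2$.
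\end{proof}

The averaging in (iv) is needed. Ptolemy's inequality $\eta(x,r)\eta(y,z)\le\eta(x,z)\eta(r,y)+\eta(x,y)\eta(r,z)$ fails at $(y,x,z,r)=(\frac23,1,\frac43,2)$, where its sides are $1$ and $17/18$. A pointwise bound is available, however, when $y$ and $z$ keep away from the other two points.

\begin{lemma}[Exterior four-point bound]\label{lem:ext}
Let $u>0$ and $0<w\le x$. Suppose that $y,z\ne0$ lie outside $(x-w,x+w)$, and that neither is strictly between $x$ and $u$. Then
\[
\eta(x,z)\eta(u,y)+\eta(x,y)\eta(u,z)\ge w\,\sigma(u)\,\eta(y,z),
\qquad
\sigma(u):=\min\Bigl\{\frac1{|x-u|},\frac2{\max\{x,u\}}\Bigr\},
\]
where $1/0=\infty$.
\end{lemma}

\begin{proof}
Scale so that $x=1$, and assume $y\ne z$. Let $K(y,z)$ be the left side divided by $\eta(y,z)$. Put $L=\min\{1-w,u\}\ge0$ and $R=\max\{1+w,u\}$. Then $y,z\notin(L,R)$.

We claim that $K(y,z)\ge K(R,L)$. If $y$ and $z$ lie on opposite sides of $(L,R)$, this follows from Lemma~\ref{lem:geo}(iii), since moving either point outward cannot decrease $K$. Suppose they lie on the same side, with $y$ the nearer. Then $\eta(1,z)$ and $\eta(u,z)$ are at least $\eta(y,z)$, so $K(y,z)\ge\eta(u,y)+\eta(1,y)$. This sum equals $K(y,z')$, where $z'=-1$ if $y\ge R$ and $z'=2R$ if $y\le L$. The points $y$ and $z'$ lie on opposite sides, so the claim follows.

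If $|u-1|\ge w$, then $u\in\{L,R\}$, and $K(R,L)=\eta(1,u)=|u-1|\sigma(u)\ge w\sigma(u)$.

Otherwise $L=1-w$ and $R=1+w$. We must show that
\[
k(u):=\frac{\eta(1,L)\eta(u,R)+\eta(1,R)\eta(u,L)}{\eta(L,R)}\ge w\sigma(u)\qquad(L<u<R).
\]
Both $k(u)$ and $uk(u)$ are concave by Lemma~\ref{lem:geo}(ii). We have $\eta(1,R)=2w/R$ and
\[
\eta(L,R)=\min\{1,4w/R\}\le(2/R)\min\{1,2w\}=2\eta(1,L)/R.
\]
Consequently
\[
k(1)\ge2w,\qquad Rk(R)=2w,\qquad \lim_{u\downarrow L}k(u)\ge\min\{1,2w\}.
\]
On $[1,R]$, concavity of $uk(u)$ gives $k(u)\ge2w/u\geq w\sigma(u)$. If $w\le1/2$, concavity of $k$ gives $k\ge2w\geq w\sigma$ on $(L,1]$.

If $w>1/2$, we use the additional value
\[
k(1/2)\ge1+w\min\{1,4w-2\}\ge2w,
\]
where the last step follows from $w\le1$ and $(2w-1)^2\ge0$. Hence $k\ge2w$ on $[1/2,1]$. On $(L,1/2]$, the concave function $k$ dominates the convex function $w/(1-u)$, because it does so at both ends.
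\end{proof}

\subsection{Proof of Lemma~\ref{lem:comp}}

We first show that, for every $y\neq0$,
\begin{equation}\label{eq:one}
c(y)G(y)\le h_r(y)\min\{\delta,c(y)\}.
\end{equation}
Write $c=c(y)$. For $\delta\ge c$, the claim follows from $h_1\ge0$. For $\delta<c$, we have $r=1\pm\delta$, and $u\mapsto h_u(y)$ is concave and nonnegative on $[1-c,1+c]$. Thus $h_1(y)\ge\frac{c}{c+\delta}h_r(y)$, which implies \eqref{eq:one}.

It follows that $Q(y)\ge0$ when $c(y)\ge\alpha$: use \eqref{eq:one} if $G(y)\ge0$, and the definition of $Q$ otherwise.

If $G(x)\le0$ or $\alpha=1$, every term $M(y_j,y_l)$ is now nonnegative. So assume $G(x)>0$ and $\alpha<1$, in which case $x=1\pm\alpha\in(0,2)$. Call a point $y$ with $c(y)\ge\alpha$ \emph{inner} if $c(y)\le\delta$, and \emph{outer} otherwise. We use
\begin{equation}\label{eq:Q}
Q(y)=\bigl(\min\{\delta,c(y)\}-\alpha\bigr)h_r(y)+\alpha h_1(y),
\qquad G(x)\le|r|\,\eta(x,r).
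\end{equation}
We show that the terms with two inner points have nonnegative sum, and that each other term is nonnegative.

\paragraph{Case 1: two inner points.}
By \eqref{eq:Q},
\[
M(y,z)\ge|r|\bigl(\min\{c(y),c(z)\}-\alpha\bigr)
\bigl[\eta(x,z)\eta(r,y)+\eta(x,y)\eta(r,z)-\eta(x,r)\eta(y,z)\bigr].
\]
The middle factor equals $\int_\alpha^1\mathbf 1[c(y)>s]\,\mathbf 1[c(z)>s]\,ds$. For each $s$, apply Lemma~\ref{lem:geo}(iv) to the inner points with $c>s$. It shows that the weighted sum of the bracket over these points is nonnegative. Now integrate over $s$.

\medskip
In the remaining cases an outer point exists, so $\delta<1$ and $r=1\pm\delta>0$.

\paragraph{Case 2: $y$ is inner and $z$ is outer.}
Here $\alpha\le c(y)\le\delta$. The interval $[1-\delta,1+\delta]$ contains $x$ and $y$, has $r$ as an endpoint, and omits $z$. Put $a=c(y)-\alpha$. By \eqref{eq:Q}, it suffices to show
\begin{equation}\label{eq:mixed}
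a\,\eta(x,r)\eta(y,z)\le a\,\eta(x,z)\eta(r,y)+(\delta-\alpha)\,\eta(x,y)\eta(r,z).
\end{equation}
We may assume $a>0$.

Suppose $x$ is between $y$ and $r$. Then $\eta(x,r)\eta(y,z)\le\eta(x,z)\eta(r,y)$, which gives \eqref{eq:mixed}. This inequality follows from Lemma~\ref{lem:geo}(i) if $z$ lies beyond $y$, and from Lemma~\ref{lem:geo}(iii) if $z$ lies beyond $r$.

Suppose instead that $y$ is between $x$ and $r$. Then
\[
\eta(x,r)\eta(y,z)\le\eta(x,z)\eta(r,y)+\eta(x,r)\eta(r,z).
\]
Indeed, if $z$ lies beyond $x$, then $\eta(y,z)\le\eta(r,z)$. If $z$ lies beyond $r$, use the triangle inequality and $\eta(x,r)\le\eta(x,z)$.

It remains to check that $a\,\eta(x,r)\le(\delta-\alpha)\eta(x,y)$. Since $a>0$, the points $y$ and $r$ are on the same side of $1$. Hence $|r-y|=\delta-c(y)$, and also $|y-x|\ge a$. The ratio $\eta(x,u)/|u-x|=\sigma(u)$ does not increase as $u>0$ moves away from $x$. Therefore
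\[
\frac{\eta(x,r)}{\eta(x,y)}\le1+\frac{|r-y|}{|y-x|}\le\frac{\delta-\alpha}{a}.
\]

\paragraph{Case 3: two outer points.}
Put $\gamma=\min\{c(y),c(z)\}$ and $w=\gamma-\alpha$. If $w=0$ there is nothing to prove, so assume $w>0$. We have $w\le1-\alpha\le x$. The interval $J=(1-\gamma,1+\gamma)$ contains $r$ and $(x-w,x+w)$, and it omits $y$ and $z$. Lemma~\ref{lem:ext} therefore gives
\begin{equation}\label{eq:outer}
\eta(x,z)h_u(y)+\eta(x,y)h_u(z)\ge w\,s(u)\,\eta(y,z)\qquad(u\in J),
\end{equation}
where $s(u)=u\sigma(u)$. Note that $h_u(x)=|u-x|s(u)$. By its formula, $s(u)$ does not increase as $u>0$ moves away from $x$. At both $y$ and $z$ we have $Q=(\delta-\alpha)h_r+\alpha h_1$.

Suppose first that $x$ and $r$ are strictly on the same side of $1$. As $u$ moves from $1$ to $x$, the value $h_u(x)$ decreases: it is $\min\{u,2(u-x)\}$ if $x<1$, and $2u(1-u/x)$ if $1<x<2$. So $G(x)>0$ forces $\delta>\alpha$, and then $Q\ge(\delta-\alpha)h_r=|r-x|h_r$. By \eqref{eq:outer} with $u=r$,
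\[
M(y,z)\ge w\,\eta(y,z)\bigl(h_r(x)-G(x)\bigr)\ge0.
\]

Suppose finally that $1$ is between $x$ and $r$. Then
\[
G(x)=(\alpha+\delta)s(r)-\alpha s(1)\le\delta s(r).
\]
It is thus enough to bound the first two terms of $M(y,z)$ below by $w\,\delta s(r)\,\eta(y,z)$. If $\delta\ge\alpha$, add \eqref{eq:outer} at $u=r$ and at $u=1$ with coefficients $\delta-\alpha$ and $\alpha$, and use $s(1)\ge s(r)$.

If $\delta<\alpha$, let $u$ be the point between $1$ and $x$ at distance $\alpha-\delta$ from $1$. Then $\alpha=(\alpha-\delta)r+\delta u$. Concavity on $J$ gives $\alpha h_1\ge(\alpha-\delta)h_r+\delta h_u$ at $y$ and at $z$, that is, $Q\ge\delta h_u$. Now apply \eqref{eq:outer} and $s(u)\ge s(r)$.\qed

\section{Social cost approximation}\label{sec:cost}

With at most three distinct reports, both $\CAV$ and $\PG$ have social cost zero. So fix a profile with at least four distinct reports, and optimal facilities $f_1<f_2<f_3$. Put $f_0=-\infty$ and $f_4=+\infty$.

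Split the line into intervals $V_1,V_2,V_3$ according to the nearest optimal facility, breaking ties arbitrarily. For $x\in V_j$, let $b(x)=|x-f_j|$ and
\[
\rho(x)=\min\Bigl\{1,\frac{b(x)}{\ell(x)}\Bigr\},\qquad
\ell(x)=\begin{cases}f_{j+1}-f_j,&x\le f_j,\\ f_j-f_{j-1},&x>f_j.\end{cases}
\]
Thus $\rho(x)$ compares $b(x)$ with the optimal gap on the other side of $f_j$. Also put
\[
\beta_1=\min\Bigl\{1,\frac{f_2-f_1}{f_3-f_2}\Bigr\},\qquad
\beta_2=0,\qquad
\beta_3=\min\Bigl\{1,\frac{f_3-f_2}{f_2-f_1}\Bigr\}.
\]
Finally, let $\xi(x)=(\beta_j+\rho(x))\,b(x)$ for $x\in V_j$, and $\Xi=\sum_i\xi(x_i)$. Note that $0\le\xi\le2b$.

\begin{proposition}\label{prop:two}
We have
\[
\E[\SC(\mathbf x,\PG(\mathbf x))]\le4\OPT_3(\mathbf x)+\Xi,
\qquad
\E[\SC(\mathbf x,\CAV(\mathbf x))]\le6\OPT_3(\mathbf x)-\Xi/2 .
\]
\end{proposition}

Theorem~\ref{thm:cost} follows, because $\Xi\ge0$ and $\Xi$ cancels under the weights $1/3$ and $2/3$. The rest of the section proves the proposition.

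\subsection{Grouping outcomes}

We use the grouping of \cite{AMS}. Both $\PG$, and $\CAV$ with a fixed anchor, draw a set $S$ of fixed size with probability proportional to a weight $W(S)$. Let $F_S$ be the resulting facilities. A \emph{group} is a set $T$ of four agents for $\PG$, or of three non-anchor agents for $\CAV$. Suppose that a \emph{charge} $\omega\colon\R\to[0,\infty)$ satisfies
\begin{equation}\label{eq:group}
\sum_{i\in T}W(T\setminus i)\,d(x_i,F_{T\setminus i})\le\sum_{i\in T}W(T\setminus i)\,\omega(x_i)
\end{equation}
for every group. Summing over $T$ gives $\sum_SW(S)\SC(\mathbf x,F_S)\le\sum_SW(S)\sum_{i}\omega(x_i)$. Hence the expected social cost is at most $\sum_i\omega(x_i)$.

If two of the four locations involved coincide, counting the anchor, then each term on the left of \eqref{eq:group} has weight zero or distance zero. So only distinct locations need attention.

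\subsection{Bounding one group for \texorpdfstring{$\PG$}{PG}}

The next lemma gives the first half of Proposition~\ref{prop:two}.

\begin{lemma}\label{lem:pg}
For $\PG$, the charge $\omega=4b+\xi$ satisfies \eqref{eq:group}.
\end{lemma}

\begin{proof}
Let the locations be $z_0<z_1<z_2<z_3$. Put $g_h=z_h-z_{h-1}$ and $e_h=(b(z_{h-1})+b(z_h))/g_h$. Write $\mu(g,g')=\min\{g/g',g'/g\}$. After division by $g_1g_2g_3$, inequality \eqref{eq:group} reads
\begin{equation}\label{eq:pg}
4+\mu(g_1,g_2)+\mu(g_2,g_3)\le\sum_{h=1}^3\Bigl(4e_h+\frac{\xi(z_{h-1})+\xi(z_h)}{g_h}\Bigr).
\end{equation}
Call a gap \emph{internal} if both its ends lie in one $V_j$. An internal gap has $e_h\ge1$, and at least one gap is internal. If two are, the right side is at least $8$ and we are done.

So suppose exactly one gap is internal. Each other gap $g_h$ then joins some $V_j$ to $V_{j+1}$, and
\begin{equation}\label{eq:err}
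(1-e_h)g_h\le f_{j+1}-f_j\le(1+e_h)g_h .
\end{equation}
We claim that, if the internal gap is $g_h$ with $h\le2$, then
\begin{equation}\label{eq:rho}
\rho(z_{h-1})\,b(z_{h-1})/g_h\ge\mu(g_h,g_{h+1})-3e_{h+1}.
\end{equation}
Write $g=g_h$, $g'=g_{h+1}$, $e=e_{h+1}$, and $\psi(t)=t\min\{1,t/g'\}$. The internal gap lies in $V_h$. Put $t=\max\{0,f_h-z_{h-1}\}$, so that $t\ge g-b(z_h)\ge g-eg'$. The function $\psi$ is nondecreasing, with slope at most $2g/g'$ on $[0,g]$. Therefore
\[
\psi(t)\ge\psi(g)-2eg\ge(\mu(g,g')-2e)\,g.
\]
By \eqref{eq:err}, $\rho(z_{h-1})b(z_{h-1})\ge\psi(t)/(1+e)$. Since $(\mu-2e)/(1+e)\ge\mu-3e$ for $\mu\le1$, the claim follows.

If the internal gap is $g_2$, then \eqref{eq:rho} and its mirror image give \eqref{eq:pg}.

If it is $g_1$, then \eqref{eq:err} gives $\beta_1\ge\mu(g_2,g_3)-e_2-e_3$. Together with \eqref{eq:rho} and $e_1\ge1$, this yields
\[
\frac{\xi(z_0)+\xi(z_1)}{g_1}\ge\mu(g_1,g_2)+\mu(g_2,g_3)-4e_2-e_3,
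\]
which again gives \eqref{eq:pg}. The case of $g_3$ is symmetric.
\end{proof}

\subsection{Bounding one group for \texorpdfstring{$\CAV$}{CAV}}

For an anchor at $p\in V_j$, define
\[
\omega_p(x)=\begin{cases}
\bigl(3-\beta_j/4-\theta_p(x)\bigr)|x-p|,&x\in V_j,\\
5b(x),&x\notin V_j,
\end{cases}
\qquad
\theta_p(x)=\min\Bigl\{\frac12,\frac{|x-p|}{|f-p|}\Bigr\},
\]
where $f=f_{j+1}$ if $x\ge p$, and $f=f_{j-1}$ if $x<p$.

\begin{lemma}\label{lem:cav}
For $\CAV$ with the anchor at $p$, the charge $\omega_p$ satisfies \eqref{eq:group}.
\end{lemma}

\begin{proof}
Translate so that $p=0$. Let the group occupy the distinct nonzero points $x,y,z$. Put $\varepsilon_x=d(x,\{0,y,z\})/|x|$, and define $\varepsilon_y$ and $\varepsilon_z$ likewise. After division by $|xyz|$, the goal is $\Lambda\le\Lambda'$, where
\begin{align*}
\Lambda&=\eta(y,z)\,\varepsilon_x+\eta(x,z)\,\varepsilon_y+\eta(x,y)\,\varepsilon_z,\\
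\Lambda'&=\eta(y,z)\frac{\omega_0(x)}{|x|}+\eta(x,z)\frac{\omega_0(y)}{|y|}+\eta(x,y)\frac{\omega_0(z)}{|z|}.
\end{align*}
If $\eta(x,y)<1$, then $\max\{|x|,|y|\}<2|x|$, and so $|x-y|/|x|\le\eta(x,y)$. As $\varepsilon_x\le1$, we always have
\begin{equation}\label{eq:eps}
\varepsilon_x\le\eta(x,y),
\end{equation}
and the same holds for every ordered pair of the three points.

\paragraph{Case 1: two points lie in $V_j$.}
Let $\eta_*$ be the least of the three separations. Then $\Lambda\le3\eta_*$ by \eqref{eq:eps}. The coefficient in $\omega_0$ is at least $9/4$ on $V_j$, so $\Lambda'\ge\frac92\eta_*$.

\paragraph{Case 2: two points lie in the same $V_i$ with $i\ne j$.}
After reflecting and relabeling, these points are $0<x<y$, and $z$ is not between them. Put $u=1-x/y$. Since $b(x)+b(y)\ge y-x$,
\begin{equation}\label{eq:five}
\Lambda'\ge5u\min\Bigl\{\eta(x,z),\frac{\eta(y,z)}{1-u}\Bigr\}.
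\end{equation}
We have $\eta(x,y)\le2u$, $\varepsilon_y\le u$, and $\varepsilon_x\le\min\{2u,u/(1-u)\}$.

First we show that $\Lambda\le5u\,\eta(x,z)$. As $\varepsilon_z\le\eta(x,z)$, the last two terms of $\Lambda$ sum to at most $3u\,\eta(x,z)$. If $\eta(y,z)\le\eta(x,z)$, the first term is at most $2u\,\eta(x,z)$. Otherwise $z=(1-v)x$ with $0<v<1/2$. Then $\eta(x,z)=2v$ and $\varepsilon_x\le v$, so once more
\[
\eta(y,z)\,\varepsilon_x\le\bigl(2u+2v(1-u)\bigr)\varepsilon_x\le4uv=2u\,\eta(x,z).
\]

By \eqref{eq:five}, this finishes the case unless $\eta(y,z)<\eta(x,z)$. In that event $y<z<2y$, and $\varepsilon_z\le\eta(y,z)/2$. The third term of $\Lambda$ is then at most $u\,\eta(y,z)$. The second is at most $(\eta(x,y)+\eta(y,z))\varepsilon_y\le3u\,\eta(y,z)$, by \eqref{eq:eps}. The first is at most $u\,\eta(y,z)/(1-u)$. Hence $\Lambda\le5u\,\eta(y,z)/(1-u)$ as well.

\paragraph{Case 3: each interval contains one point.}
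After reflecting and relabeling, we may assume that $j\in\{1,2\}$, $x\in V_j$, and $y\in V_{j+1}$, and that $x>0$ if $j=2$. Put $\theta=\theta_0(x)$, $e_y=b(y)/|y|$, and $e_z=b(z)/|z|$. Since $\varepsilon_x\le1$, it suffices to prove
\begin{equation}\label{eq:three}
\eta(x,z)\varepsilon_y+\eta(x,y)\varepsilon_z\le
\eta(y,z)\bigl(2-\beta_j/4-\theta\bigr)+5\eta(x,z)e_y+5\eta(x,y)e_z .
\end{equation}
If $x>0$, then $x/y\ge\theta f_{j+1}/y\ge\theta-e_y$. If $x<0$, then $j=1$ and $\theta=0$. In both cases
\begin{equation}\label{eq:ey}
\varepsilon_y\le1-\theta+e_y.
\end{equation}
For $j=2$, we have $z<0<y$, so $\eta(y,z)=1$. As $\beta_2=0$, inequality \eqref{eq:ey} gives \eqref{eq:three}.

For $j=1$, we have $x<y<z$. Put $u=1-y/z$, so that $\varepsilon_z\le u$ and $\varepsilon_y\le u/(1-u)$.

Suppose $u\le1/2$. Then $\eta(y,z)=2u$, and
\[
\varepsilon_y=u\varepsilon_y+(1-u)\varepsilon_y\le u(2-\theta+e_y).
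\]
The left side of \eqref{eq:three} is thus at most $u(3-\theta)+\eta(x,z)e_y$. This suffices, since $\theta+\beta_1/2\le1$ implies $3-\theta\le2(2-\beta_1/4-\theta)$.

Suppose $u>1/2$. Then $\eta(y,z)=1$. Because $0\in V_1$, we have $f_2\ge(f_2-f_1)/2\ge\beta_1(f_3-f_2)/2$, and so $f_2/f_3\ge\beta_1/3$. Hence
\[
\frac yz\ge\frac{f_2}{f_3}\cdot\frac{1-e_z}{1+e_y}\ge\frac{\beta_1}3-e_y-e_z .
\]
Using $\eta(x,y)\le\eta(x,z)$, we obtain
\[
\eta(x,y)\varepsilon_z\le1-\beta_1/3+\eta(x,z)e_y+\eta(x,y)e_z.
\]
Together with \eqref{eq:ey}, this gives \eqref{eq:three}.
\end{proof}

\subsection{Averaging over the anchor}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Only the bound for $\CAV$ remains. By Lemma~\ref{lem:cav}, its expected social cost is at most $\frac1n\sum_{a,i}\omega_{x_a}(x_i)$. Put $\Omega=6b-\xi/2$. It is enough to prove
\begin{equation}\label{eq:pair}
\omega_p(x)+\omega_x(p)\le\Omega(p)+\Omega(x)\qquad\text{for all }p,x\in\R,
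\end{equation}
since summing over ordered pairs of agents then bounds the cost by $\sum_i\Omega(x_i)=6\OPT_3(\mathbf x)-\Xi/2$.

If $p=x$, or if $p$ and $x$ lie in different intervals, \eqref{eq:pair} follows from $\Omega\ge5b$. So let $p<x$ lie in $V_j$, and put $g=x-p$. The left side of \eqref{eq:pair} is
\[
(6-\beta_j/2)\,g-\theta_p(x)\,g-\theta_x(p)\,g .
\]
If $p\le f_j\le x$, then $g=b(p)+b(x)$ and
\[
\theta_p(x)\ge\min\Bigl\{\frac12,\frac{b(p)}{b(p)+\ell(p)}\Bigr\}\ge\frac{\rho(p)}2 .
\]
Likewise $\theta_x(p)\ge\rho(x)/2$, and \eqref{eq:pair} follows.

Otherwise we may assume, by reflection, that $p<x<f_j$. Then $g=b(p)-b(x)=\lambda b(p)$ for some $\lambda\in(0,1)$, and the same estimate gives $\theta_p(x)\ge\lambda\rho(p)/2$. As $\lambda^2\ge2\lambda-1$, we get
\[
\theta_p(x)\,g\ge\rho(p)b(p)/2-b(x).
\]
So the left side of \eqref{eq:pair} is at most $\Omega(p)-(5-\beta_j/2)\,b(x)\le\Omega(p)$.
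\end{proof}

\section{The limits of mixing}\label{sec:limit}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Let $m\to\infty$ and $D=m^2$. We use four families of profiles. The first and third are reweightings of Jia's tight example \cite{Jia}. Each profile occupies four locations and has $\OPT_3=1$. Every outcome omits one location, at the cost shown in the last column.
\[
\begin{array}{clll}
\toprule
&\text{locations}&\text{numbers of agents}&\text{costs of omission}\\
\midrule
P_1&(0,1,2,3)&(m,m^2,m,1)&(m,m^2,m,1)\\
P_2&(-D,0,1,D)&(1,m,1,1)&(D,m,1,D-1)\\
P_3&(0,1,2,3)&(m^2,m,m,1)&(m^2,m,m,1)\\
P_4&(-1,0,D,2D)&(1,m,1,1)&(1,m,D,D)\\
\bottomrule
\end{array}
\]
The next table lists the total weight of the outcomes that omit each location, and the resulting expected cost. For an anchored mechanism it also gives the probability of the anchor location, and the cost is conditional on that location. Entries are correct up to a factor $1+o(1)$.
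\[
\begin{array}{clclc}
\toprule
&\text{lottery}&\text{probability}&\text{weights}&\text{expected cost}\\
\midrule
P_1&\PG&&(m^3,2m^2,2m^3,m^4)&6\\
&\CAV,\text{ anchor at }1&1&(2m,0,2m,m^2)&5\\
\midrule
P_2&\PG&&(mD,D^2,mD^2,mD)&4\\
&\CAV,\text{ anchor at }0&1&(D,0,D^2,D)&3\\
&\CAV,\text{ anchor at }1&1/m&(mD,D^2,0,mD)&3m\\
\midrule
P_3&\PG&&(m^2,2m^3,2m^3,m^4)&6\\
&\RAV,\text{ anchor at }0&1&(0,2m,2m,m^2)&5\\
\midrule
P_4&\PG&&(mD^2,D^2,2mD,mD)&5\\
&\RAV,\text{ anchor at }0&1&(D^2,0,2D,D)&4\\
&\RAV,\text{ anchor at }{-1}&1/m&(0,D^2,2mD,mD)&4m\\
\bottomrule
\end{array}
\]
Anchors that are not listed contribute nonnegative cost.

In the limit, the mixture in (a) therefore costs at least $6q+5(1-q)$ on $P_1$ and at least $4q+6(1-q)$ on $P_2$. The larger of these is smallest at $q=1/3$, where it equals $16/3$.

The mixture in (b) costs at least $6q+5(1-q)$ on $P_3$ and at least $5q+8(1-q)$ on $P_4$. The larger of these is smallest at $q=3/4$, where it equals $23/4$.
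\end{proof}

\section{Discussion}

The gap product is not the only weight for which an anchored three-facility lottery is truthful. The capped weight lowers the anchored ratio from $8$ to $6$, and its hard profiles are different enough from those of $\PG$ that a mixture reaches $16/3$.

\paragraph{Below $16/3$.}
Theorem~\ref{thm:limit} concerns two particular families of mixtures. It is not a lower bound for all strategyproof mechanisms, and we do not claim that $16/3$ is optimal. On $P_2$, half of the cost of $\CAV$ comes from the rare event that the anchor is the lone agent beside the large group. A truthful way of making such anchors less costly would be a natural next step.

\paragraph{More facilities.}
Our incentive proof uses the fact that exactly two reports are drawn after the anchor, so that deleting the closest report leaves a quadratic form. It gives no result for four or more facilities.

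\begin{thebibliography}{10}

\bibitem{AMS}
H.~Aziz, S.~Mackenzie, and M.~Suzuki.
Anchoring for truthfulness: The Random-Anchor Volume mechanism for multi-facility location.
arXiv:2608.16550, 2026.

\bibitem{Chan}
H.~Chan, A.~Filos-Ratsikas, B.~Li, M.~Li, and C.~Wang.
Mechanism design for facility location problems: A survey.
In \emph{Proc.\ IJCAI}, 2021.

\bibitem{FT14}
D.~Fotakis and C.~Tzamos.
On the power of deterministic mechanisms for facility location games.
\emph{ACM Trans.\ Economics and Computation}, 2(4), 2014.

\bibitem{FT16}
D.~Fotakis and C.~Tzamos.
Strategyproof facility location for concave cost functions.
\emph{Algorithmica}, 76(1), 2016.

\bibitem{Jia}
J.~Jia.
Product gap mechanisms for multi-facility location.
arXiv:2608.19633, 2026.

\bibitem{Lu}
P.~Lu, X.~Sun, Y.~Wang, and Z.~A. Zhu.
Asymptotically optimal strategy-proof mechanisms for two-facility games.
In \emph{Proc.\ ACM EC}, 2010.

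\bibitem{MP}
M.~Ma and B.~Peng.
Breaking the 4-approximation barrier in strategyproof two-facility location.
arXiv:2608.09061, 2026.

\bibitem{Moulin}
H.~Moulin.
On strategy-proofness and single peakedness.
\emph{Public Choice}, 35(4), 1980.

\bibitem{PT}
A.~D. Procaccia and M.~Tennenholtz.
Approximate mechanism design without money.
\emph{ACM Trans.\ Economics and Computation}, 1(4), 2013.

\bibitem{Sch}
I.~J. Schoenberg.
Metric spaces and positive definite functions.
\emph{Trans.\ Amer.\ Math.\ Soc.}, 44(3), 1938.

\end{thebibliography}

\end{document}
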